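\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ce}{\ell_{\mathrm{ce}}}
\newcommand{\dis}{\ell_{\mathrm{dis}}}
\newcommand{\RG}{\ell_{\mathrm{dis}}^{\mathrm{RG}}}
\newcommand{\GLK}{\ell_{\mathrm{dis}}^{\mathrm{GLK}}}
\newcommand{\MCLE}{\ell_{\mathrm{dis}}^{\mathrm{MCLE}}}

\title{A Short Proof of the Bayes Inconsistency of\\ Disagreement Discrepancy Surrogates}
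\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods for handling distribution shift train a critic to agree with a reference model on source data and to disagree with it on target data. Marchant, Cullen, Liu and Erfani showed that two standard surrogates for this task are not Bayes consistent for $K>2$ classes, by way of a convex lower bound on the optimality gap. We give a short proof of the lower bound, which treats both surrogates together using one gradient computation and Pinsker's inequality. The inconsistency itself needs only the gradients at the origin. The constant in the published lower bound is too large in general. We determine the exact constant, and so obtain the published statement in every instance where it is true. We also show that the accompanying upper bound, which asserts consistency of a third surrogate, is false for every $K>2$. We prove it for $K=2$, and for all $K$ after a change to either the loss or the prediction rule.
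\end{abstract}

\section{Introduction}

A classifier that is accurate on its training distribution may be unreliable on another, and labels for the new distribution are often unavailable. \emph{Disagreement discrepancy} assesses the shift without such labels. It compares how often a critic disagrees with a reference model on the target and on the source. Maximizing it over critics leads to error bounds \citep{rg}, tests for harmful shift \citep{glk} and diverse ensembles \citep{dbat}. Since the objective is discontinuous, critics are trained on smooth surrogates.

\citet{mcle} asked whether optimizing these surrogates optimizes the discrepancy. Their title result is that the surrogates of \citet{rg} and \citet{glk} can fail to do so when there are $K>2$ classes. They deduce this (their Corollary~5) from a convex lower bound on the optimality gap (their Theorem~4). The proof occupies three appendices. It splits each objective into two pseudo-risks and develops a general theory of lower calibration functions. It then solves an unconstrained and a constrained optimization problem for each surrogate, and recombines two bounds by infimal convolution.

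In this work we replace these steps by one lemma. Along a single curve of score vectors, the gradients of the agreement and disagreement losses are antiparallel. This identifies the class that the surrogate prefers, without a formula for the minimizer or the minimum. Convexity then shows that the surrogate excess dominates a Kullback--Leibler divergence, so Pinsker's inequality bounds the cost of predicting another class. One integration gives the lower bound.

Two of the published statements need correction, so we specify what is proved.
\begin{itemize}
\item The inconsistency result holds as stated (Corollary~\ref{cor:incons}).
\item The lower bound prescribes a value for the bounding function at zero, and this value is sometimes impossible. Under the same hypotheses, Theorem~\ref{thm:lower} determines exactly which values are possible.
\item The upper bound and consistency claim for a new loss (their Theorem~6 and Corollary~7) are false for every $K>2$ (Proposition~\ref{prop:false}). Theorem~\ref{thm:upper} gives two corrected versions, each of which is the published statement when $K=2$.
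\end{itemize}

\section{Related Work}

Our argument applies standard tools from the theory of surrogate losses to a question from the literature on distribution shift. We record what we take from each.

\subsection{Consistency of Surrogate Losses}

Reducing consistency to a pointwise comparison of excess losses is classical \citep{zhanga,zhangb,bjm,steinwart}. For convex binary losses, calibration is decided by derivatives at the origin \citep{bjm,scott}, and our direct proof of inconsistency uses the same idea. Expressing an excess risk through a Bregman divergence is also an established technique \citep{zhanga,nowak}.

The loss in Theorem~\ref{thm:upper}(i) is an instance of the cost-sensitive cross-entropy of \citet{ms}. \citet{charusaie} derived a square-root excess risk bound for that loss from Pinsker's inequality. Part (i) adapts their argument to two distributions, and we claim no novelty for the loss or the method.

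\subsection{Surrogates for Disagreement Discrepancy}

The closest work is \citet{mcle}, which contains the only earlier proof of inconsistency that we know of. The formulation below, the thresholds $\lambda$ and the region on which the two surrogates err are all due to them. Their Appendix~B also finds the pointwise minimizers in closed form. Our contributions are the shorter derivation, the exact constant and the corrections.

\section{Problem Setting and Preliminaries}

Let $S$ and $T$ be distributions on $\X$, with densities $p_S$ and $p_T$ relative to a common measure $\mu$. We write $[K]=\{1,\dots,K\}$ for the classes, $e_k$ for the standard basis of $\R^K$, $\one$ for the all-ones vector, $\one_E$ for an indicator and $\sigma$ for the softmax. Logarithms are natural.

\subsection{Models and Losses}

Fix measurable reference models $h_1,h_2\colon\X\to[K]$. Critics range over the class $\Hc$ of all measurable maps $f\colon\X\to\R^K$. A score vector $s$ predicts the class $\A(s)=\min(\arg\max_k s_k)$.

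The agreement loss is $\ce(y,s)=-\log\sigma(s)_y$. In terms of the margin $m(y,s)=s_y-\frac1{K-1}\sum_{k\ne y}s_k$, the disagreement losses of \citet{rg} and \citet{glk}, and their associated thresholds, are
\begin{align}
\RG(y,s)&=\log\bigl(1+\mathrm{e}^{m(y,s)}\bigr), &\lambda&=\frac{K}{2K-2},\label{eq:rg}\\
\GLK(y,s)&=-\frac1{K-1}\sum_{k\ne y}\log\sigma(s)_k=\ce(y,s)+m(y,s), &\lambda&=\frac1{K-1}.\label{eq:glk}
\end{align}
These losses are nonnegative, smooth and convex in $s$. In both cases $\lambda<1$ when $K>2$.

\subsection{Disagreement Discrepancy and Bayes Consistency}

For $\alpha>0$ and a disagreement loss $\dis$, the discrepancy and its surrogate are
\begin{align*}
d_\alpha(f)&=\alpha\,T(\A f\ne h_2)-S(\A f\ne h_1),\\
\hat d_\alpha(f)&=\int\ce(h_1,f)\,dS+\alpha\int\dis(h_2,f)\,dT.
\end{align*}
Their optimality gaps are $G(f)=\sup_{\Hc}d_\alpha-d_\alpha(f)$ and $\hat G(f)=\hat d_\alpha(f)-\inf_{\Hc}\hat d_\alpha$.

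\begin{definition}[\citealp{mcle}]
The surrogate is \emph{Bayes consistent} if $\hat G(f_n)\to0$ in probability implies $G(f_n)\to0$ in probability, whatever the distributions, reference models and critics $f_n$.
\end{definition}

\subsection{Pinsker's Inequality}

Beyond elementary analysis we use only Pinsker's inequality, $\KL(\pi\|q)\ge\frac12\|\pi-q\|_1^2$ for probability vectors $\pi,q$ \citep[Lemma~2.5]{tsybakov}. We apply it in the form
\begin{equation}\label{eq:pinsker}
\pi_j\ge\pi_k\ \text{ and }\ q_j\le q_k\quad\Longrightarrow\quad\KL(\pi\|q)\ge\tfrac12(\pi_j-\pi_k)^2.
\end{equation}
This is trivial for $j=k$. Otherwise it follows from $\|\pi-q\|_1\ge(\pi_j-q_j)+(q_k-\pi_k)\ge\pi_j-\pi_k$.

\section{Consistency Analysis of the Surrogates}

We first write each gap as one integral. We then state the lower bound and the inconsistency result, and finally turn to upper bounds.

\subsection{Reformulation of the Optimality Gaps}

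Put $a=p_S$ and $b=\alpha p_T$. At an input $x$, which we usually suppress, define
\[
w_k=a\one_{k=h_1}+b\one_{k\ne h_2},\qquad L_x(s)=a\,\ce(h_1,s)+b\,\dis(h_2,s).
\]
Then $d_\alpha(f)=\int w_{\A f}\,d\mu-1$ and $\hat d_\alpha(f)=\int L_x(f(x))\,d\mu$. Hence
\begin{equation}\label{eq:gaps}
\begin{aligned}
G(f)&=\int g\,d\mu, & g&=\max_k w_k-w_{\A f},\\
\hat G(f)&=\int\hat g\,d\mu,\qquad & \hat g&=L_x(f(x))-\inf_s L_x(s).
\end{aligned}
\end{equation}
To justify taking the infimum inside the integral, enumerate $\mathbb{Q}^K$, let $f_n(x)$ be the first minimizer of $L_x$ among the first $n$ vectors, and apply dominated convergence. This works for any finite measures and any nonnegative continuous losses.

Where $h_1=h_2=y$, predicting $y$ earns $a$ and predicting another class earns $b$. The true objective therefore switches from disagreement to agreement at $a/b=1$.

\subsection{Inconsistency of the Two Convex Surrogates}\label{sec:lower}

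The surrogates switch at $a/b=\lambda$ instead, so they forfeit $b-a$ wherever $\lambda<a/b<1$. The following theorem quantifies this loss. Proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $K>2$ and $\alpha>0$, and let $(\dis,\lambda)$ be as in \eqref{eq:rg} or \eqref{eq:glk}. For $\delta\in(0,\frac{1-\lambda}2)$ put
\[
\X'=\{x: h_1=h_2,\ b>0,\ \lambda+\delta\le a/b\le1-\delta\}.
\]
For $\beta,\gamma>0$, let $\hat G'$ be the surrogate gap with $S,T$ replaced by $\beta S(\cdot\cap\X')$ and $\gamma T(\cdot\cap\X')$, and put
\[
\X_+=\{x\in\X':\beta a>\lambda\gamma b\},\qquad M=\int_{\X_+}(b-a)\,d\mu.
\]
There is a convex function $\zeta\colon[0,\infty)\to[0,\infty)$, continuous at $0$, with $\zeta(0)=z$ and
\[
G(f)\ge\zeta\bigl(\hat G'(f)\bigr)\qquad\text{for all }f\in\Hc,
\]
if and only if $0\le z\le M$.
\end{theorem}

The weights cover both plain restriction to $\X'$, where $\beta=\gamma=1$, and conditioning on $\X'$, where $\beta=1/S(\X')$ and $\gamma=1/T(\X')$.

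\begin{remark}[An explicit bound]\label{rem:explicit}
Suppose $\beta\ge\max\{1,\gamma\}$. This holds for plain restriction, and for conditioning when $\alpha\le1$, since $S(\X')\le\alpha T(\X')$. Then $\X_+=\X'$, so $M\ge\alpha\delta\,T(\X')$, and the proof gives
\[
G(f)\ge M-\frac{2K^2}{\lambda\delta^2}\,\hat G'(f).
\]
\end{remark}

\begin{remark}[The published constant]
Theorem~4 of \citet{mcle} asserts that $\zeta$ exists in the conditioned case, with
\[
z=\tfrac{\delta}{1-\delta}\one_{S(\X')>0}+\alpha\delta\one_{T(\X')>0}.
\]
If $\X'$ is null for one measure then it is null for both, and $\zeta=0$ suffices. Otherwise Theorem~\ref{thm:lower} proves the assertion when $z\le M$ and refutes it when $z>M$. For fixed $S,T,h_1,h_2$ and $\alpha\le1$ it holds for all sufficiently small $\delta$, because $M$ does not decrease and $z\to0$ as $\delta\downarrow0$.

It does not always hold. Take $\alpha=1$, $\X=\{1,2\}$, $h_1=h_2\equiv1$, $T(\{1\})=\delta$ and $S(\{1\})=\delta(1-\delta)$. Then $\X_+=\X'=\{1\}$ and $M=\delta^2<z$. Here the critic constructed in the proof has $\hat G'=0$ and $G=\delta^2$, so even a $\zeta$ depending on $f$ cannot work. The published proof omits the factors $S(\X')$ and $T(\X')$ when it passes to conditional distributions.
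\end{remark}

The correction does not affect the conclusion drawn from the bound.

\begin{corollary}\label{cor:incons}
For every $K>2$ and $\alpha>0$, the surrogates with $\dis=\RG$ and $\dis=\GLK$ are not Bayes consistent. Moreover, for any $S,T,h_1,h_2$, every sequence with $\hat G(f_n)\to0$ satisfies $\liminf_n G(f_n)\ge\alpha\delta\,T(\X')$.
\end{corollary}

\subsection{Recovering a Consistent Surrogate}\label{sec:upper}

As a remedy, \citet{mcle} propose the loss
\[
\MCLE(y,s)=-\log\bigl(1-\sigma(s)_y\bigr).
\]
Their Theorem~6 states, for all $K\ge2$, that $G(f)\le\xi(\hat G(f))$ for a concave $\xi$ that is continuous at $0$ with $\xi(0)=0$. This fails beyond the binary case. Proofs for this section are in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:false}
Let $\dis=\MCLE$. For every $K>2$ and $\alpha>0$, there are distributions on two points, reference models and a critic $f$ with $\hat G(f)=0$ and $G(f)>0$. In particular, this surrogate is not Bayes consistent.
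\end{proposition}

For a numerical instance take $K=3$, $\alpha=1$, $h_1=h_2\equiv1$, $S=(0.4,0.6)$ and $T=(0.6,0.4)$. The critic with softmax outputs $(0.4,0.3,0.3)$ and $(0.6,0.2,0.2)$ minimizes the surrogate. It predicts class $1$ at both points and has discrepancy $0$, whereas disagreeing at the first point gives $0.2$.

The published proof (Lemma~19, Cases~1 and~3) replaces the condition $\A(s)=y$ by $\sigma(s)_y>\frac12$, but for $K>2$ the largest probability can be below $\frac12$. This suggests changing the prediction rule. Let $\B f=\A f$, except where $\A f=h_2$ and $\sigma(f)_{h_2}<\frac12$. At those points, let $\B f$ be the first highest-scoring class other than $h_2$. The resulting gap is $G^{\B}(f)=\int(\max_kw_k-w_{\B f})\,d\mu$. Alternatively, one can keep $\A$ and rescale $\GLK$ so that its threshold becomes $1$.

\begin{theorem}\label{thm:upper}
Let $K\ge2$ and $\alpha>0$. The following hold for all $S,T,h_1,h_2$ and $f\in\Hc$.
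\begin{enumerate}
\item[(i)] If $\dis=(K-1)\GLK$, then $G(f)\le\sqrt{2\bigl(1+(K-1)\alpha\bigr)\,\hat G(f)}$.
\item[(ii)] If $\dis=\MCLE$, then $G^{\B}(f)\le\sqrt{2(1+\alpha)\,\hat G(f)}$.
\end{enumerate}
\end{theorem}

Both right-hand sides tend to zero with $\hat G(f)$, which gives the following.

\begin{corollary}
For all $K\ge2$, the surrogate with $\dis=(K-1)\GLK$ is Bayes consistent. So is the surrogate with $\dis=\MCLE$, provided predictions are made with $\B$.
\end{corollary}

\begin{remark}
For $K=2$ the two losses coincide and $\B=\A$. Either part therefore proves the binary case of Theorem~6 and Corollary~7 of \citet{mcle}, with $\xi(\epsilon)=\sqrt{2(1+\alpha)\epsilon}$.
\end{remark}

\section{Conclusion}

The two convex surrogates are inconsistent because their agreement and disagreement gradients balance at the origin when $a/b=\lambda$, while the true objective is indifferent at $a/b=1$. Convexity and Pinsker's inequality turn this observation into a lower bound with the exact value at zero. The loss $-\log(1-\sigma(s)_y)$ fails for a different reason: it does not control how probability is spread over the other classes. Our results concern optimization over all measurable critics. They do not contradict the experiments of \citet{mcle}, which use restricted critics and finite samples, and we have not compared the two corrections empirically.

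\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Let $(\dis,\lambda)$ be as in \eqref{eq:rg} or \eqref{eq:glk}. Fix a class $y$ and drop it from the notation. For $r>0$ put $\phi_r=r\ce+\dis$. For $t\in I=(-\frac1{K-1},1)$ define
\[
v=e_y-\tfrac1K\one,\qquad q^t=\tfrac1K\one+tv,\qquad s^t=\log q^t\quad\text{(coordinatewise)}.
\]
Then $\sigma(s^t)=q^t$, and $q^t_y-q^t_k=t$ for every $k\ne y$.

\begin{lemma}\label{lem:key}
There is a continuous, strictly increasing function $t\colon(0,\infty)\to I$ with $t(\lambda)=0$ such that $s^{t(r)}$ minimizes $\phi_r$. If $r>\lambda$ and $\A(s)\ne y$, then
\[
\phi_r(s)-\min\phi_r\ge\tfrac12\,r\,t(r)^2>0.
\]
\end{lemma}

\begin{proof}
We have $\nabla\ce(s)=\sigma(s)-e_y$ and $\nabla m=\frac K{K-1}v$. Also $u(t):=\mathrm{e}^{m(s^t)}=\frac{1+(K-1)t}{1-t}$ increases from $0$ to $\infty$ on $I$. Thus
\begin{equation}\label{eq:grad}
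\nabla\ce(s^t)=-(1-t)v,\qquad\nabla\dis(s^t)=\omega(t)v,\qquad
\omega(t)=\begin{cases}\frac K{K-1}\cdot\frac{u(t)}{1+u(t)}&\text{for }\RG,\\[3pt] t+\frac1{K-1}&\text{for }\GLK.\end{cases}
\end{equation}
In both cases $\omega$ is continuous and strictly increasing, tends to $0$ at the left end of $I$, and has $\omega(0)=\lambda$. So $t\mapsto\omega(t)/(1-t)$ is an increasing homeomorphism from $I$ onto $(0,\infty)$. Let $t(r)$ be its inverse, so that $t(\lambda)=0$.

Write $t=t(r)$. Then $\nabla\dis(s^t)=-r\nabla\ce(s^t)$, and convexity of $\dis$ gives, for every $s$,
\[
\phi_r(s)-\phi_r(s^t)\ge r\bigl[\ce(s)-\ce(s^t)-\langle q^t-e_y,\,s-s^t\rangle\bigr]=r\,\KL\bigl(q^t\|\sigma(s)\bigr).
\]
The equality holds because the bracket and the divergence both equal $\log\sum_k\mathrm{e}^{s_k}-\langle q^t,s-s^t\rangle$. Hence $s^t$ is a minimizer. If $r>\lambda$ and $\A(s)=k\ne y$, then $q^t_y-q^t_k=t>0$ and $\sigma(s)_y\le\sigma(s)_k$, so \eqref{eq:pinsker} gives the bound.
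\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $\X'$ let $y=h_1=h_2$ and $r=\beta a/(\gamma b)$, so that $\X_+=\{r>\lambda\}$. By \eqref{eq:gaps},
\[
\hat G'(f)=\int_{\X'}\gamma b\,\bigl(\phi_r(f)-\min\phi_r\bigr)\,d\mu.
\]

\emph{Existence.} Let $x\in\X_+$. If $\A f(x)=y$, the integrand of $G$ equals $b-a$. Otherwise, by Lemma~\ref{lem:key}, the integrand of $\hat G'$ is at least $\kappa:=\frac12\beta a\,t(r)^2>0$. Both integrands are nonnegative everywhere, so for every real $n\ge0$,
\begin{equation}\label{eq:lines}
G(f)+n\,\hat G'(f)\ge M_n:=\int_{\X_+}\min\{b-a,\,n\kappa\}\,d\mu.
\end{equation}
By monotone convergence, $M_n\uparrow M$. Given $0\le z\le M$, set
\[
\zeta(\epsilon)=\sup_{n\ge0}\bigl(\min\{z,M_n\}-n\epsilon\bigr).
\]
This function is convex, takes values in $[0,z]$, and satisfies $G(f)\ge\zeta(\hat G'(f))$ by \eqref{eq:lines}. Both $\zeta(0)$ and $\liminf_{\epsilon\downarrow0}\zeta(\epsilon)$ are at least $\min\{z,M_n\}$ for every $n$. So $\zeta$ is continuous at $0$ with $\zeta(0)=z$.

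\emph{Optimality.} For $\eta>0$, let $f_\eta=s^{t(r)}-\eta\one_{r=\lambda}e_y$ on $\X'$ and $f_\eta=(w_1,\dots,w_K)$ elsewhere. Outside $\X'$ this critic predicts an optimal class, and within $\X'$ it predicts $y$ exactly on $\X_+$. Hence $G(f_\eta)=M$. Moreover,
\[
\hat G'(f_\eta)\le\gamma\alpha\bigl(\phi_\lambda(s^0-\eta e_y)-\phi_\lambda(s^0)\bigr)\longrightarrow0\qquad(\eta\downarrow0),
\]
where the bound does not depend on $y$, by symmetry. Any $\zeta$ with the stated properties therefore has $\zeta(0)\le M$.
\end{proof}

For the examples we use the \emph{two-point shift with ratio $r\in(0,1)$}:
\[
\X=\{1,2\},\qquad h_1=h_2\equiv1,\qquad T(\{1\})=\frac1{1+\alpha},\qquad S(\{1\})=\frac{\alpha r}{1+\alpha}.
\]
With $\mu$ the counting measure, $a$ and $b$ are positive at both points and $a(1)=r\,b(1)$.

\begin{proof}[Proof of Corollary~\ref{cor:incons}]
The first claim needs only the gradients at the origin, $\nabla\ce(0)=-v$ and $\nabla\dis(0)=\lambda v$. Take the two-point shift with ratio $\lambda$. The convex function $L_1=b(1)\phi_\lambda$ is stationary at $0$, so it is minimized there. Let $f_n(1)=e_1/n$, and let $f_n(2)$ be a minimizing sequence for $L_2$. Then $\hat G(f_n)\to0$. However, $\A f_n(1)=1$, so $G(f_n)\ge(1-\lambda)b(1)>0$ for all $n$.

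For the second claim, apply Theorem~\ref{thm:lower} with $\beta=\gamma=1$ and $z=M$. Here $\hat G'=\int_{\X'}\hat g\,d\mu\le\hat G$ and $\X_+=\X'$. So $\liminf_nG(f_n)\ge M\ge\alpha\delta\,T(\X')$, since $b-a\ge\delta b$ on $\X'$.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:explicit}]
For $t\ge0$ we have $\omega(t)\le\lambda+(K-1)t$. This is clear for $\GLK$, and for $\RG$ it follows from $\omega(t)=2\lambda\frac{1+(K-1)t}{2+(K-2)t}$. At $t_0=t(\lambda+\delta)>0$ we obtain
\[
\lambda+\delta-t_0\le(\lambda+\delta)(1-t_0)=\omega(t_0)\le\lambda+(K-1)t_0,
\]
so $t_0\ge\delta/K$. On $\X'$ we have $r\ge\lambda+\delta$, and hence $\kappa\ge a\delta^2/(2K^2)$, while $b-a\le a/\lambda$. Thus $M_n=M$ in \eqref{eq:lines} for $n=2K^2/(\lambda\delta^2)$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Throughout this appendix, $q=\sigma(f(x))$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
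Take the two-point shift with ratio $r\in(\frac1{K-1},1)$. At each point the loss is $-a\log q_1-b\log(1-q_1)$, which is minimized when $q_1=a/(a+b)$. So the critic
\[
f=\Bigl(\log a,\ \log\frac b{K-1},\ \dots,\ \log\frac b{K-1}\Bigr)
\]
has $\hat G(f)=0$. At $x=1$ we have $b/(K-1)<a<b$. Class $1$ therefore has the strictly largest score there, and $G(f)\ge b(1)-a(1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In (i) let $W=a+(K-1)b$. In (ii) let $W=a+b$, and define $g$ using $\B$ in place of $\A$. It suffices to prove
\begin{equation}\label{eq:pointwise}
g^2\le2W\hat g
\end{equation}
pointwise. Indeed, Cauchy--Schwarz then gives $\int g\,d\mu\le(2\int W\,d\mu)^{1/2}\,\hat G(f)^{1/2}$, and $a$ and $b$ integrate to $1$ and $\alpha$. Where $W=0$ we have $g=0$, so assume $W>0$.

(i) The pointwise loss is $-\sum_kw_k\log q_k$, and $\sum_kw_k=W$. Hence $\hat g=W\,\KL(\pi\|q)$ with $\pi=w/W$. Applying \eqref{eq:pinsker} with $j$ a maximizer of $\pi$ and $k=\A f$ gives \eqref{eq:pointwise}.

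(ii) The rule $\B$ has two properties:
\[
\B f=h_2\ \Longrightarrow\ q_{h_2}\ge\tfrac12,\qquad\qquad k\ne\B f\ \Longrightarrow\ q_k\le\tfrac12.
\]
The first holds by definition. The second holds because a class with probability above $\frac12$ is chosen by both $\A$ and $\B$.

If $h_1=h_2=y$, then $\hat g=W\,\KL(\pi\|\bar q)$ with $\pi=(a,b)/W$ and $\bar q=(q_y,1-q_y)$. The two coordinates correspond to agreeing and disagreeing, and by the two properties $\B f$ selects a largest coordinate of $\bar q$. So \eqref{eq:pinsker} gives \eqref{eq:pointwise} as in (i).

If $h_1\ne h_2$, then $\inf L_x=0$, as seen by letting $q\to e_{h_1}$. Also $g=a\one_{\B f\ne h_1}+b\one_{\B f=h_2}\le W$. The two properties give
\[
\hat g=-a\log q_{h_1}-b\log(1-q_{h_2})\ge g\log2\ge g/2,
\]
and \eqref{eq:pointwise} follows.
\end{proof}

\end{document}
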